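\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A characterization of Gaussian and all-or-nothing asymptotics in minimax signal detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax error of a Gaussian signal detection problem often has the limit $\Phi(t_{1-\alpha}-u)$, while in other problems it falls abruptly from $1-\alpha$ to $0$. We give necessary and sufficient conditions for both behaviours, for arbitrary sets of alternatives. They involve the overlaps, i.e., the inner products of independent signals drawn from a least favourable prior. Away from discontinuities in the noise level, the limit is of Gaussian type if and only if these overlaps are asymptotically independent. The value of $u^2$ is then obtained by minimizing the log-Laplace transform of the limiting overlap. We assume no product structure and no bound on the second moment of the likelihood ratio. The fall is abrupt if and only if the priors that prevent consistent detection can be chosen with vanishing overlap, and we give a non-asymptotic bound of optimal order on its width. As applications, every orbit of a quasirandom group has Gaussian asymptotics up to its detection threshold, and Ingster's sufficient condition for ellipsoids is also necessary.

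\medskip
\noindent{\bf AMS subject classifications:} 62G10, 62C20, 60F05

\medskip
\noindent{\bf Keywords and phrases:} Gaussian sequence models, least favourable priors, minimax signal detection, sharp asymptotics, sharp thresholds.
\end{abstract}

\section{Introduction}

Suppose that the data follow the Gaussian sequence model (GSM)
\begin{equation}\label{gsm}
Y_j=b_j\theta_j+\varepsilon\,\xi_j,\qquad j\in\mathbb N.
\end{equation}
Here $b$ is a known bounded positive sequence, $\theta\in l^2$ is unknown, the $\xi_j$ are independent standard Gaussian variables and $\varepsilon>0$ is the noise level. One tests $\theta=0$ against $\theta\in\Theta_\varepsilon$ at level $\alpha$. Two behaviours of the minimax second kind error probability recur throughout the literature.
\begin{itemize}
\item (Gaussian type) The error equals $\Phi(t_{1-\alpha}-u_\varepsilon)+o(1)$. This holds for an ellipsoid with a ball removed, where $u_\varepsilon$ is the value of a quadratic extremal problem, provided that the largest weight $\omega_0$ of the associated quadratic test tends to zero (\cite{Erm}, \cite{Ing93}, \cite{IS}, \cite{ISS}).
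\item (all-or-nothing) The error passes from $1-\alpha$ to $0$ when the noise level changes by a factor $1+o(1)$. This holds for sparse vectors (\cite{BB}, \cite{Ing97}) and for spiked tensors (\cite{Chen}).
\end{itemize}
Non-asymptotic bounds on separation radii (\cite{Bar}, \cite{LLM}) hold up to constants and do not tell the two apart. In their comparison of the asymptotic and non-asymptotic theories, Marteau and Sapatinas \cite{MS} isolate the case $\omega_0\not\to0$, and state in their Remark 4.1 that the only limits are then $0$ and $1-\alpha$. This leads to a question that makes sense far beyond ellipsoids. \emph{Which property of an alternative decides the shape of its sharp asymptotics, and what replaces $u_\varepsilon$ and $\omega_0$ in general?}

So far, Gaussian limits have been established model by model. For product priors the log-likelihood ratio is a sum of independent terms, and the classical theory of triangular arrays applies (\cite{IS}; see \cite{DJ} for necessary and sufficient conditions in sparse mixtures). For spin glasses and spiked matrices the proofs use cycle expansions, contour integrals or cavity equations specific to the model (see, e.g., \cite{ALR}, \cite{OMH}, \cite{EKJ}, \cite{EJ}, \cite{CHL}). For general alternatives, \cite{APV} bound the order of the detection threshold through the overlap of two signals. The closest general result that we know is due to Nagda and Wein \cite{NW}. Under two additional hypotheses on the prior, they show that a test which beats the low-degree likelihood ratio can be boosted to a consistent test at a slightly lower noise level. They identify the resulting error curve for the spiked Wigner model. On the all-or-nothing side, \cite{NZ} give a sufficient condition for the analogous phenomenon in estimation, and \cite{Fri} characterizes sharp thresholds of monotone graph properties. We are not aware of a characterization of either behaviour in minimax detection.

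We answer the question for arbitrary alternatives. Draw independent normalized signals $h^i=b\theta^i/\varepsilon$ from a prior, and call $R_{ij}=h^i\cdot h^j$ their \emph{overlaps}.
\begin{itemize}
\item Consider any sequence of priors that remains contiguous to the null at a slightly lower noise level. Three properties are equivalent: the log-likelihood ratio is asymptotically normal; no bounded function of the signal can be predicted better than by its prior mean; the overlaps are asymptotically independent. The limiting variance is then $\log\E e^{R_\infty}$, where $R_\infty$ is the limit in law of $R_{12}$ (Theorem \ref{thm:prior}).
\item Away from discontinuities in the noise level, a minimax problem is of Gaussian type if and only if its least favourable priors have asymptotically independent overlaps. The parameter $u$ is the value of an extremal problem that extends Ingster's (Theorem \ref{thm:minimax}).
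\item A minimax problem is all-or-nothing if and only if the priors that prevent consistent detection can be chosen with vanishing overlap (Theorem \ref{thm:aon}). Non-asymptotically, an overlap of size $\rho$ forces a transition of relative width $\mathcal O(1/\sqrt{\log(1/\rho)})$, and this order is optimal (Theorem \ref{thm:window}).
\end{itemize}

Section \ref{s:msd} sets up both approaches. Section \ref{s:control} controls the likelihood ratio of an arbitrary prior. Section \ref{s:results} collects the general results and applies them to symmetric alternatives and to ellipsoids. For the latter we settle the case $\omega_0\not\to0$, where neither behaviour occurs. Section \ref{s:conclusion} concludes.

We write $x\cdot y$ for the inner product, $Z$ for a standard Gaussian variable, $\varphi$ and $\Phi$ for its density and distribution function, and $t_{1-\alpha}=\Phi^{-1}(1-\alpha)$. Convergence in law is denoted by $\Rightarrow$.

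\section{Minimax signal detection}\label{s:msd}

Put $h=(b_j\theta_j/\varepsilon)_{j}$, so that the alternative becomes a non-empty set $\F\subset l^2$. We impose no condition on $\F$. In order to vary the noise level, let
$$X_s=sh+W_s,\qquad s\ge0,$$
where the coordinates of $W$ are independent Brownian motions. Observing $X_s$ amounts to observing the GSM (\ref{gsm}) at noise level $\varepsilon/\sqrt s$, and $X_s$ is sufficient for the path up to time $s$. A \emph{test at time $s$} is a measurable function $\Psi$ of $X_s$ with values in $[0,1]$.

\subsection{The non-asymptotic approach}

A \emph{prior} $\pi$ is a Borel probability measure on a bounded subset of a finite-dimensional subspace of $l^2$. The projection of $X_s$ on this subspace is sufficient, so all computations with a given prior take place in finite dimension. Under $\P_\pi$ the signal is drawn from $\pi$, and under $\P_0$ it is zero. Define
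$$
\beta_\alpha(\F,s)=\inf_{\E_0\Psi\le\alpha}\ \sup_{h\in\F}\E_h(1-\Psi),\qquad
\beta_\alpha(\pi,s)=\inf_{\E_0\Psi\le\alpha}\E_\pi(1-\Psi),
$$
the infima being over tests at time $s$. The $\alpha$-level tests form a convex weak$^*$ compact subset of $L^\infty(\P_0)$, on which the power is continuous and affine. The minimax theorem therefore gives
\begin{equation}\label{minimax}
\beta_\alpha(\F,s)=\sup\{\beta_\alpha(\pi,s):\ \pi\text{ a finitely supported prior on }\F\}.
\end{equation}
Both errors are non-increasing in $s$, convex in $\alpha$, and lie in $[0,1-\alpha]$. They are thus equicontinuous in $\alpha$ on compact subsets of $]0,1[$, and a level $\alpha+o(1)$ is as good as $\alpha$. We denote by $V(\pi,s)$ the total variation distance between the laws of $X_s$ under $\P_\pi$ and $\P_0$. The smallest sum of the two error probabilities is $1-V(\pi,s)$.

The likelihood ratio and the posterior at time $s$ are
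$$
L_s=\int \ell^s_h(X_s)\,\pi(dh),\qquad \pi_s(dh)=\frac{\ell^s_h(X_s)}{L_s}\,\pi(dh),\qquad \ell_h^s(x)=e^{h\cdot x-s\|h\|^2/2}.
$$
We write $\av{\cdot}_s$ for the average over independent draws $h,h^1,h^2,\dots$ from $\pi_s$. In particular, $\av{\cdot}_0$ is the average under the prior. Put $R_{ij}=h^i\cdot h^j$ and $R=R_{12}$.

\begin{definition}
The \emph{size} and the \emph{dependence} of the overlaps of $\pi$ are
$$
\rho(\pi)=\av{|R|\wedge1}_0,\qquad
\omega(\pi)=\sup_{f_1,f_2,g}\Big|\big\langle f_1(h^1)f_2(h^2)\,\big(g(R)-\av{g(R)}_0\big)\big\rangle_0\Big|,
$$
where $f_1,f_2,g$ are measurable with values in $[-1,1]$ and $g$ is $1$-Lipschitz. The \emph{recovery index} of $\pi$ is
$$\Delta_s(\pi)=\sup_{|f|\le1}\E_\pi\big|\av{f(h)}_s-\av{f(h)}_0\big|.$$
\end{definition}

By Jensen's inequality, $\Delta_s$ is non-decreasing in $s$. Let $\pi^B=\pi(\cdot\,|B)$. Taking $f_1=f_2=\one_B$ shows that passing from $\pi$ to $\pi^B$ changes $\av{g(R)}_0$ by at most $\omega(\pi)/\pi(B)^2$. Consequently,
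\begin{equation}\label{cond}
\omega(\pi^B)\le 2\,\omega(\pi)/\pi(B)^2.
\end{equation}

\subsection{The asymptotic approach}

Let $\F_n$ be a sequence of alternatives, corresponding for instance to noise levels $\varepsilon_n\to0$. Limits are taken as $n\to\infty$, and the index $n$ is often dropped. We assume that
$$\beta_\alpha(s):=\lim_n\beta_\alpha(\F_n,s)$$
exists for all $\alpha\in\,]0,1[$ and $s\geq0$. By Helly's theorem and equicontinuity in $\alpha$, this always holds along a subsequence. We call $s>0$ \emph{regular} if $\beta_\alpha(s+)=\beta_\alpha(s)$ for all $\alpha$. It suffices to check rational $\alpha$, so all but countably many $s$ are regular.

\begin{definition}
The problem is of \emph{Gaussian type at $s$}, with parameter $u\in[0,\infty[$, if $\beta_\alpha(s)=\Phi(t_{1-\alpha}-u)$ for all $\alpha$. Its \emph{detection threshold} is
$$s_c=\inf\{s:\ \beta_\alpha(s)=0\text{ for all }\alpha\}\in[0,\infty].$$
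When $0<s_c<\infty$, it is \emph{all-or-nothing} if $\beta_\alpha(s)=1-\alpha$ for all $\alpha$ and all $s<s_c$.
\end{definition}

\begin{definition}
A sequence of priors $(\pi_n)$ is
\begin{itemize}
\item \emph{contiguous at $s$} if all tests at time $s$ with $\E_0\Psi_n\to0$ satisfy $\E_{\pi_n}\Psi_n\to0$, and \emph{contiguous beyond $s$} if it is contiguous at some $s_1>s$;
\item \emph{Gaussian at $s$}, with parameter $u\in[0,\infty[$, if $\log L_s\Rightarrow\mathcal N(-u^2/2,u^2)$ under $\P_0$;
\item \emph{non-recoverable at $s$} if $\Delta_s(\pi_n)\to0$;
\item \emph{delocalized} if $\omega(\pi_n)\to0$;
\item \emph{least favourable at $(s,\alpha)$} if $\pi_n$ is carried by $\F_n$ and $\beta_\alpha(\pi_n,s)\to\beta_\alpha(s)$.
\end{itemize}
A sequence of sets $(D_n)$ is \emph{detectable at $s$} if there are tests at time $s$ whose level tends to $0$ and whose power tends to $1$ uniformly on $D_n$.
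\end{definition}

Least favourable sequences exist by (\ref{minimax}). By Le Cam's lemmas (\cite{vdV}, Chapter 6), a sequence that is Gaussian at $s$ is contiguous at $s$ and satisfies $\beta_\alpha(\pi_n,s)\to\Phi(t_{1-\alpha}-u)$.

\begin{remark}\label{rem:indep}
If $R$ converges in law under the prior, then delocalization is equivalent to asymptotic independence of the overlaps $(R_{ij})_{i<j}$. This is the usual argument for quasirandom graphs \cite{CGW}. If $\omega\to0$, the factors of $\av{\prod_{i<j\le k} g_{ij}(R_{ij})}_0$ can be replaced by their means one at a time, by freezing all draws except $h^i$ and $h^j$. Conversely, put $\bar g=g-\av{g(R)}_0$. Two uses of the Cauchy--Schwarz inequality bound the fourth power of the expression in $\omega$ by $\av{\bar g(R_{12})\bar g(R_{23})\bar g(R_{34})\bar g(R_{14})}_0$. By tightness, finitely many $g$ suffice for any given accuracy.
\end{remark}

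\subsection{Motivation: sign priors on ellipsoids}\label{s:motivation}

Let $a$ be a positive non-decreasing sequence tending to infinity, and let
\begin{equation}\label{ellipsoid}
\F=\Big\{b\theta/\varepsilon:\ \sum_j a_j^2\theta_j^2\le1,\ \|\theta\|\ge r\Big\}.
\end{equation}
Let $\bar h$ minimize $\frac12\sum_jh_j^4$ over $\F$, and let $\bar u^2$ be the minimum. The Lagrange conditions show that $\bar h$ has finite support. Ingster's weights are $w_j=\bar h_j^2/(2\bar u)$, and $\omega_0=\max_jw_j$. They satisfy (\cite{MS}, Proposition 3.2)
\begin{equation}\label{weights}
\sum_jw_j^2=\frac12,\qquad \sum_jw_jh_j^2\ge\bar u\quad\text{for all }h\in\F.
\end{equation}
The classical lower bound uses the prior $\bar\pi$ that gives independent random signs to the $\bar h_j$. For this prior $g(h^1\cdot h^2)$ is a convolution kernel on a discrete cube, whose non-trivial Fourier coefficients are at most $\max_j\bar h_j^2$ in absolute value. Hence
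$$\omega(\bar\pi)\le2\bar u\,\omega_0,\qquad \rho(\bar\pi)^2\le\av{R^2}_0=2\bar u^2.$$
If $\omega_0\to0$ and $\bar u\to u$, then $R\Rightarrow R_\infty\sim\mathcal N(0,2u^2)$, so that $u^2=\log\E e^{R_\infty}$. This suggests $\omega(\pi)$ and $\log\E e^{R_\infty}$ as the general forms of $\omega_0$ and $u^2$.

\section{Control of the likelihood ratio}\label{s:control}

\subsection{Non-asymptotic control}

We use two classical inequalities for the standard Gaussian measure $\gamma$ on $\R^d$. Ehrhard's inequality \cite{Ehr} states that, for convex sets $A,B$ of positive measure and $\lambda\in\,]0,1[$,
$$\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B)).$$
The isoperimetric inequality \cite{Bor} states that the closed $r$-neighbourhood of a Borel set of measure at least $\Phi(z)$ has measure at least $\Phi(z+r)$. We also use the identity
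\begin{equation}\label{product}
\ell^s_{h^1}\cdots\ell^s_{h^k}=\exp\Big(s\sum_{i<j}R_{ij}\Big)\,\ell^s_{h^1+\dots+h^k}.
\end{equation}

The first proposition is a well-known consequence of Ehrhard's inequality, applied here to the convex function $\log L_s$.

\begin{proposition}\label{p:convex}
For a prior $\pi$ and $s>0$, let $q(z)=\inf\{x:\P_0(\log L_s\le x)\ge\Phi(z)\}$. Then $q$ is convex and non-decreasing on $\R$, $q(z)\le-\log\Phi(-z)$, and
\begin{equation}\label{np}
\beta_\alpha(\pi,s)=\int_{-\infty}^{t_{1-\alpha}}e^{q(z)}\varphi(z)\,dz.
\end{equation}
\end{proposition}

\begin{proof}
The sets $A_i=\{\log L_s\le q(z_i)\}$, $i=1,2$, are convex and have probability at least $\Phi(z_i)$. On $\lambda A_1+(1-\lambda)A_2$ we have $\log L_s\le\lambda q(z_1)+(1-\lambda)q(z_2)$, so Ehrhard's inequality gives convexity. Under $\P_0$, $\log L_s$ has the law of $q(Z)$. Thus $1=\E e^{q(Z)}\ge e^{q(z)}\Phi(-z)$, and (\ref{np}) is the Neyman--Pearson lemma.
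\end{proof}

Next, a large posterior overlap yields a test of very small level shortly afterwards.

\begin{proposition}\label{p:overlap}
Let $\pi$ be a prior, $s\ge0$ and $\delta,T>0$. There is a test $\Psi$ at time $s+\delta$ such that
$$\E_0\Psi\le e^{-\delta T/8},\qquad \E_\pi\Psi\ge\tfrac14\,\E_\pi\av{\one_{\{|R|>T\}}}_s-\tfrac12e^{-\delta T/8}.$$
\end{proposition}

\begin{proof}
First let $s=0$. Put $\tau=\delta/4$ and $M=e^{\tau T/2}$. Let $\tilde\pi$ be the law of $h$ multiplied by an independent random sign, and let $\tilde L$ be its likelihood ratio at time $\tau$. The set $A=\{x:\tilde L(x)\le M\}$ is convex and symmetric. Let $\Psi$ reject when $X_\delta/2\notin A$. Since $X_\delta/2$ has the law of $2\tau h+W_\tau$, Markov's inequality gives $\E_0\Psi\le1/M$. By symmetry, $\E_{\tilde\pi}\Psi=\E_\pi\Psi$.

Let $h^1,h^2$ be drawn from $\tilde\pi$, independently of each other and of $W$, and put $S=W_\tau+\tau(h^1+h^2)$. By (\ref{product}),
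$$\E\big[e^{\tau h^1\cdot h^2}\one_A(S)\big]=\E\big[\tilde L(W_\tau)^2\one_A(W_\tau)\big]\le M.$$
Hence $\P(h^1\cdot h^2>T,\ S\in A)\le Me^{-\tau T}=1/M$. If $S\notin A$, then by convexity one of the points $W_\tau+2\tau h^i$ lies outside $A$. Thus $\P(S\notin A)\le2\E_\pi\Psi$, and
$$\tfrac12\av{\one_{\{|R|>T\}}}_0=\P(h^1\cdot h^2>T)\le1/M+2\E_\pi\Psi.$$
For $s>0$, condition on $X_s$, apply this construction to the prior $\pi_s$ and the increment $X_{s+\delta}-X_s$, and use sufficiency of $X_{s+\delta}$.
\end{proof}

Finally, a small power can be amplified. This is a form of Gaussian reverse hypercontractivity. A similar boosting step is used in \cite{NW}, and the Lipschitz property in the proof is classical (see, e.g., \cite{BL}).

\begin{proposition}\label{p:amplify}
For every $\eta\in\,]0,1/2[$ there is a constant $C_\eta$ with the following property. Let $0<s<s'$, and let $\Psi$ be a test of level $p$ based on a finite-dimensional projection of $X_s$. There is a test at time $s'$, of level at most $p\exp\{C_\eta s'/(s'-s)\}$, whose power is at least $1-\eta$ at every $h$ with $\E_h\Psi\ge\eta$.
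\end{proposition}

\begin{proof}
We may assume that $\Psi$ is not almost surely $0$ or almost surely $1$. Put $y=X_{s'}/\sqrt{s'}$, which has identity covariance, and $m(y)=\E[\Psi\,|\,y]$. Whatever $h$ is, the law of $X_s$ given $y$ is Gaussian with mean $sy/\sqrt{s'}$ and covariance $s(s'-s)/s'$ times the identity. By the Neyman--Pearson lemma, $\Phi^{-1}\circ m$ is $K$-Lipschitz with $K^2=s/(s'-s)$.

Let $z=t_{1-\eta/2}$ and $c=\Phi(-z-2zK)$. If $\E_hm\ge\eta$, the set $\{m\ge\Phi(-z)\}$ has $\P_h$-probability at least $\eta/2=\Phi(-z)$. Its $2z$-neighbourhood has probability at least $1-\eta/2$, and $m\ge c$ there. The test $\one_{\{m\ge c\}}$ has level at most $p/c$, and $\log(1/c)\le C_\eta(1+K^2)$.
\end{proof}

\subsection{Asymptotic control}

\subsubsection{Compactness and least favourable priors}

\begin{proposition}\label{p:tight}
Let $(\pi_n)$ be a sequence of priors.
\begin{enumerate}
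\item[\rm(a)] Let $q_n$ be as in Proposition \ref{p:convex}. Along a subsequence, $q_n$ converges pointwise, either to $-\infty$ or to a finite convex function, and {\rm(\ref{np})} passes to the limit.
\item[\rm(b)] If $(\pi_n)$ is contiguous at $s$, then $\log L_s$ is tight under $\P_0$ and under $\P_{\pi_n}$, and the two laws of $X_s$ are mutually contiguous.
\item[\rm(c)] If $(\pi_n)$ is contiguous beyond $s\ge0$, then the laws of $R$ under $\E_{\pi_n}\av{\cdot}_s$ are tight.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $2q_n(z)\le q_n(0)+q_n(2z)$ and $2q_n(0)\le q_n(z)+q_n(-z)$. Combine these with $q_n(z)\le-\log\Phi(-z)$. If $q_n(0)\to-\infty$, then $q_n\to-\infty$ everywhere. Otherwise a subsequence is locally bounded, and Helly's theorem applies. Bounded convergence handles (\ref{np}).

(b) Contiguity excludes the limit $-\infty$ along every subsequence. So $\log L_s$ is tight under $\P_0$, and the rest follows from Le Cam's first lemma.

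(c) For a small fixed $\delta$ and any $T_n\to\infty$, the tests of Proposition \ref{p:overlap} have vanishing level, hence vanishing power. Therefore $\E_{\pi_n}\av{\one_{\{|R|>T_n\}}}_s\to0$.
\end{proof}

\begin{proposition}\label{p:extract}
Suppose that $\liminf\beta_\alpha(\pi_n,s')>0$. Along a subsequence there are sets $B_n$ with $\liminf\pi_n(B_n)>0$ such that $(\pi_n^{B_n})$ is contiguous at every $s<s'$ and
$$\beta_\alpha(\pi_n^{B_n},s')\ge\beta_\alpha(\pi_n,s')-o(1).$$
\end{proposition}

\begin{proof}
Let $\sigma$ be the supremum of $\limsup\pi_n(D_n)$ over all sequences of Borel sets detectable at $s'$. By a diagonal argument, there are a subsequence and detectable sets $D_n$ along it with $\pi_n(D_n)\to\sigma$. Put $B_n=D_n^c$. Taking the maximum of a test that detects $D_n$ and of the best test against $\pi_n^{B_n}$ gives
$$\beta_\alpha(\pi_n,s')\le\pi_n(B_n)\,\beta_\alpha(\pi_n^{B_n},s')+o(1).$$
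This proves the stated inequality and shows that $\sigma<1$.

Suppose that $(\pi_n^{B_n})$ is not contiguous at some $s<s'$. Along a further subsequence, some tests at time $s$ have vanishing level and power at least $2\eta>0$ against $\pi_n^{B_n}$. Their power is at least $\eta$ on a set $D_n'\subset B_n$ with $\pi_n(D_n')\ge\eta\,\pi_n(B_n)$. Proposition \ref{p:amplify}, used with $\eta_n\to0$ slowly enough, shows that $(D_n')$ is detectable at $s'$. So is $(D_n\cup D_n')$, where the sets are taken empty outside the subsequence. Its mass is at least $\sigma+\eta(1-\sigma)-o(1)$, which contradicts the definition of $\sigma$.
\end{proof}

A least favourable prior may depend on $\alpha$. The next result shows that, in a problem of Gaussian type, one level determines the whole error curve of such a prior.

\begin{proposition}\label{p:lf}
If the problem is of Gaussian type at $s$ with parameter $u$, then every sequence that is least favourable at $(s,\alpha_0)$, for some $\alpha_0$, is Gaussian at $s$ with parameter $u$.
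\end{proposition}

\begin{proof}
Let $q$ be a subsequential limit of $q_n$. It is finite because $\beta_{\alpha_0}(s)>0$. Put $q_u(z)=uz-u^2/2$ and $d=q-q_u$, a convex function. Since $\beta_\alpha(\pi_n,s)\le\beta_\alpha(\F_n,s)$,
$$H(t):=\int_{-\infty}^t\big(e^{q_u(z)}-e^{q(z)}\big)\varphi(z)\,dz\ge0\qquad\text{for all }t,$$
with equality at $t_*=t_{1-\alpha_0}$. If $d$ were not non-decreasing, convexity would give $d(z)\to+\infty$ as $z\to-\infty$, and $H$ would be negative somewhere. So $d$ is non-decreasing. As $t_*$ minimizes $H$, we have $d(t_*)=0$. Thus $d\le0$ to the left of $t_*$, and $H(t_*)=0$ forces $d=0$ there. To the right of $t_*$ we have $d\ge0$, and $H\ge0$ forces $d=0$. Hence $q=q_u$.
\end{proof}

\subsubsection{From normality to independent overlaps}

\begin{proposition}\label{p:12}
A sequence that is Gaussian at $s$ is non-recoverable at $s$.
\end{proposition}

\begin{proof}
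Let $|f_n|\le1/2$ and $\av{f_n}_0=0$, and put $m_n=\av{f_n}_s$. By contiguity it suffices to prove that $m_n\to0$ under $\P_0$. Pass to a subsequence along which $(\log L_s,m_n)\Rightarrow(\Lambda,m)$.

The priors $(1\pm f_n)\pi_n$ have likelihood ratios $L_s(1\pm m_n)$. Their logarithms converge in law to $\Lambda^\pm=\Lambda+\log(1\pm m)$. By Proposition \ref{p:tight}(a), $\Lambda^\pm$ has the law of $q^\pm(Z)$ with $q^\pm$ convex and non-decreasing. Since $|\Lambda^\pm-\Lambda|\le\log2$, the difference $q^\pm-q_u$ is a bounded convex function on $\R$, hence a constant. The variables $L_s(1\pm m_n)\le2L_s$ are uniformly integrable, so $\E e^{\Lambda^\pm}=1$ and this constant is zero.

Thus $\Lambda^+$, $\Lambda^-$ and $\Lambda$ have the same law, and
$$\E\log(1-m^2)=\E(\Lambda^++\Lambda^--2\Lambda)=0.$$
Therefore $m=0$.
\end{proof}

The next two proofs compare the posterior with the one computed from the noise alone. This device is familiar from the cavity method \cite{Tal} and from Gaussian multiplicative chaos \cite{Sha}. Let the true signal $h^0$ be independent of $W$, so that $X_s=sh^0+W_s$. Write $\av{\cdot}_s^W$ for the posterior average computed with $W_s$ in place of $X_s$. Since $\ell_h^s(X_s)=\ell_h^s(W_s)e^{sh\cdot h^0}$,
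\begin{equation}\label{shift}
Q\,\av{F(h,h^0)}_s=\big\langle F(h,h^0)\,e^{sh\cdot h^0}\big\rangle_s^W,\qquad Q:=\frac{L_s(X_s)}{L_s(W_s)}.
\end{equation}
Let $\chi_T(x)=1\wedge(T+1-|x|)_+$. We record two facts.
\begin{itemize}
\item[(F1)] If $(\pi_n)$ is contiguous beyond $s$ and $h^0\sim\pi_n$, then $Q$ is tight and
$$\lim_{T\to\infty}\limsup_n\E\av{1-\chi_T(h\cdot h^0)}_s=0.$$
This follows from Proposition \ref{p:tight}(b,c), because $h^0$ has law $\pi_s$ given $X_s$.
\item[(F2)] If $(\pi_n)$ is contiguous and non-recoverable at $s$, then, by mutual contiguity,
$$\Delta_s^0:=\sup_{|f|\le1}\E\big|\av{f}^W_s-\av{f}_0\big|\to0.$$
By independence, this bound also applies to functions $f$ that depend on $h^0$.
\end{itemize}

\begin{proposition}\label{p:23}
A sequence that is contiguous and non-recoverable at some $s_1>0$ is delocalized.
\end{proposition}

\begin{proof}
Facts (F1) and (F2) hold at every $s\in\,]0,s_1[$. Let $f=f_n$ satisfy $|f|\le1$ and $\av f_0=0$, and let $f_\pm$ be its positive and negative parts. For $h^0\sim\pi_n$, let $\mu_n^\pm$ be the image of $f_\pm\pi_n$ under $h\mapsto h\cdot h^0$. These are random sub-probability measures on $\R$. Their means are dominated by the prior law of $R$, which is tight by Proposition \ref{p:tight}(c). Hence every subsequence has a further subsequence along which $(\mu_n^+,\mu_n^-)\Rightarrow(\mu^+,\mu^-)$ for the weak topology.

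By (F2) and (\ref{shift}), for fixed $s$ and $T$,
$$\int\chi_T(x)e^{sx}\,\mu_n^\pm(dx)=Q\,\av{f_\pm(h)\chi_T(h\cdot h^0)}_s+o_{\P}(1).$$
Each of the two main terms on the right is at most $Q$, so $\int e^{sx}\mu^\pm(dx)<\infty$ almost surely. Their difference is bounded in absolute value by
$$Q\,\big(|\av f_s|+\av{1-\chi_T(h\cdot h^0)}_s\big).$$
By non-recoverability and (F1), this tends to zero in probability as $n\to\infty$ and then $T\to\infty$. Thus, almost surely, the Laplace transforms of $\mu^+$ and $\mu^-$ are finite and equal at all rational $s\in\,]0,s_1[$. It follows that $\mu^+=\mu^-$.

Consequently the expected bounded-Lipschitz distance between $\mu_n^+$ and $\mu_n^-$ tends to zero. So $\av{f(h^1)f_2(h^2)g(R)}_0\to0$, uniformly in centred $f$ and in $f_2,g$ as in the definition of $\omega$. For general $f_1,f_2$, with prior means $c_1,c_2$, the expression in that definition equals
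$$\av{(f_1(h^1)-c_1)f_2(h^2)g(R)}_0+c_1\av{(f_2(h^2)-c_2)g(R)}_0,$$
and both terms tend to zero uniformly.
\end{proof}

\subsubsection{From independent overlaps to normality}

\begin{proposition}\label{p:31}
Let $(\pi_n)$ be delocalized and contiguous beyond $s>0$, and let $R\Rightarrow R_\infty$ under the prior. Then $\psi:=\log\E e^{sR_\infty}$ belongs to $[0,\infty[$, and $(\pi_n)$ is Gaussian at $s$ with parameter $\sqrt\psi$.
\end{proposition}

\begin{proof}
Let $h^0\sim\pi_n$.

\smallskip\noindent{\bf Control of the overlap with $h^0$.} Let $g$ be $1$-Lipschitz with $|g|\le1$. Put $\bar g=g-\av{g(R)}_0$ and
$$K(h^1,h^2)=\int\bar g(h^1\cdot h^0)\,\bar g(h^2\cdot h^0)\,\pi_n(dh^0).$$
For fixed $h^2$, use the definition of $\omega$ with the functions $h^1\mapsto\operatorname{sign}K(h^1,h^2)$ and $h^0\mapsto\bar g(h^2\cdot h^0)/2$. This gives $\av{|K|}_0\le2\omega(\pi_n)$. Choose $T_n\to\infty$ with $e^{sT_n}\omega(\pi_n)\to0$. We have
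$$\E\Big[\big(\av{\bar g(h\cdot h^0)}_s^W\big)^2\,\Big|\,W\Big]=\av{K}_s^W\le\av{|K|\one_{\{R\le T_n\}}}_s^W+4\av{\one_{\{R>T_n\}}}_s^W.$$
The last term tends to zero in probability, by Proposition \ref{p:tight}(c) and mutual contiguity. So does the preceding one, because $1/L_s(W_s)$ is tight and, by (\ref{product}),
$$\E\big[L_s(W_s)^2\av{|K|\one_{\{R\le T_n\}}}_s^W\big]=\av{|K|e^{sR}\one_{\{R\le T_n\}}}_0\le2e^{sT_n}\omega(\pi_n).$$
Hence $\av{g(h\cdot h^0)}_s^W\to\E g(R_\infty)$ in probability, for every bounded Lipschitz $g$.

\smallskip\noindent{\bf Control of $Q$.} Take $g(x)=\chi_T(x)e^{sx}$. By (\ref{shift}),
$$Q\,\av{\chi_T(h\cdot h^0)}_s\to\E\big[\chi_T(R_\infty)e^{sR_\infty}\big]\quad\text{in probability}.$$
Since $Q$ is tight, the right-hand side is bounded in $T$, and so $\psi<\infty$. Letting $T\to\infty$ and using (F1), we get $Q\to e^\psi$ in probability. In other words,
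\begin{equation}\label{translate}
\log L_s(X_s)=\log L_s(W_s)+\psi+o_\P(1).
\end{equation}

\smallskip\noindent{\bf Identification of the limit.} Let $\nu$ be a subsequential limit law of $\log L_s$ under $\P_0$. It is the law of $q(Z)$ with $q$ finite, convex and non-decreasing. By Le Cam's third lemma, the limit law under $\P_{\pi_n}$ is $e^x\nu(dx)$. Comparison with (\ref{translate}) gives
\begin{equation}\label{sizebias}
\int_Ae^x\,\nu(dx)=\nu(A-\psi)\qquad\text{for all Borel sets }A.
\end{equation}
As $e^x\nu(dx)$ is stochastically larger than $\nu$, we have $\psi\ge0$. If $\psi=0$, then (\ref{sizebias}) gives $\nu=\delta_0$.

Let $\psi>0$. Equation (\ref{sizebias}) has non-Gaussian solutions, which the convexity of $q$ will exclude. Put $p_k=\nu([k\psi,(k+1)\psi[)$ for $k\in\mathbb Z$. Then
$$e^{k\psi}p_k\le p_{k-1}\le e^{(k+1)\psi}p_k.$$
So all $p_k$ are positive, and $\log p_k=-\psi k^2/2+\mathcal O(|k|)$ as $|k|\to\infty$. The logarithms of both tails of $\nu$ are therefore equivalent to $-x^2/(2\psi)$, which means that $q(z)/z\to\sqrt\psi$ as $z\to\pm\infty$. A convex function with the same asymptotic slope at both ends is affine. Thus $\nu$ is Gaussian with variance $\psi$, and $\int e^x\nu(dx)=1$ shows that its mean is $-\psi/2$.
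\end{proof}

\section{Characterization of the sharp asymptotics}\label{s:results}

\subsection{General results on Gaussian asymptotics}

Propositions \ref{p:12}, \ref{p:23} and \ref{p:31} together prove the following theorem. By Proposition \ref{p:tight}(c), the convergence of $R$ assumed in it always holds along a subsequence.

\begin{thm}\label{thm:prior}
{\rm(Arbitrary priors)} Let $(\pi_n)$ be contiguous beyond $s>0$, and let $R\Rightarrow R_\infty$ under the prior. The following are equivalent:
\begin{enumerate}
\item[\rm(i)] $(\pi_n)$ is Gaussian at $s$;
\item[\rm(ii)] $(\pi_n)$ is non-recoverable at $s$;
\item[\rm(iii)] $(\pi_n)$ is delocalized, i.e., its overlaps are asymptotically independent.
\end{enumerate}
When they hold, $\E e^{sR_\infty}<\infty$ and, for every $\alpha$,
$$\beta_\alpha(\pi_n,s)\to\Phi\Big(t_{1-\alpha}-\sqrt{\log\E e^{sR_\infty}}\Big).$$
\end{thm}

Condition (iii) does not involve $s$. Normality at one time, however small, therefore extends to the interior of the whole contiguous range. Note also that $\E_0L_s^2=\av{e^{sR}}_0$ is allowed to diverge. The theorem says that the second moment formula gives the correct variance if one first passes to the limit law of the overlap.

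We turn to the minimax problem. Call a sequence of priors on $\F_n$, possibly defined only along a subsequence, \emph{admissible at $s$} if it is delocalized, is contiguous beyond $s$, and satisfies $R\Rightarrow R_\infty$ for some $R_\infty$. The general extremal problem is
\begin{equation}\label{extremal}
u^2(s)=\inf\big\{\log\E e^{sR_\infty}:\ (\pi_n)\text{ admissible at }s\big\},\qquad\inf\emptyset=\infty.
\end{equation}

\begin{thm}\label{thm:minimax}
{\rm(Arbitrary alternatives)}
\begin{enumerate}
\item[\rm(a)] For all $s>0$ and $\alpha$, we have $\beta_\alpha(s)\ge\Phi(t_{1-\alpha}-u(s))$.
\item[\rm(b)] If the problem is of Gaussian type at $s$, then every sequence that is least favourable at some $(s,\alpha)$ is delocalized and non-recoverable at $s$.
\item[\rm(c)] Let $I$ be an open interval of regular points on which $\beta_\alpha(s)>0$ for all $\alpha$. The problem is of Gaussian type throughout $I$ if and only if, for every $s\in I$ and every $\alpha$, some sequence least favourable at $(s,\alpha)$ is delocalized. In that case
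$$\beta_\alpha(s)=\Phi(t_{1-\alpha}-u(s))\qquad\text{for all }s\in I\text{ and all }\alpha.$$
\item[\rm(d)] Let $s$ be regular, and let $(\pi_n)$ be admissible at $s$ with $v^2:=\log\E e^{sR_\infty}>0$. The problem is of Gaussian type at $s$ with parameter $v$ if and only if, for all $\eta>0$ and $T_n\to\infty$, the sets
$$D_n=\Big\{h^0\in\F_n:\ \int e^{s\,((h\cdot h^0)\wedge T_n)}\,\pi_n(dh)\le e^{v^2-\eta}\Big\}$$
are detectable at every $s'>s$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from Theorem \ref{thm:prior}. Part (b) follows from Propositions \ref{p:lf}, \ref{p:12} and \ref{p:23}, and it gives the necessity in (c).

\smallskip\noindent{\bf Sufficiency in (c).} Fix $\alpha$ and $s<s'$ in $I$. Apply Proposition \ref{p:extract} to a delocalized sequence that is least favourable at $(s',\alpha)$. By (\ref{cond}) and Proposition \ref{p:tight}(c), a subsequence of the conditioned priors $\pi_n'$ is admissible at $s$. By Theorem \ref{thm:prior},
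$$\beta_\alpha(s')\le\liminf\beta_\alpha(\pi_n',s')\le\lim\beta_\alpha(\pi_n',s)\le\Phi(t_{1-\alpha}-u(s)).$$
Let $s'\downarrow s$ and use (a). Finally, $u(s)<\infty$ because $\beta_\alpha(s)>0$.

\smallskip\noindent{\bf Sufficiency in (d).} Let $c=\exp(vt_{1-\alpha}-v^2/2)$ and $\Psi_n^*=\one_{\{L_s>c\}}$. By Theorem \ref{thm:prior}, the level of $\Psi_n^*$ tends to $\alpha$, and (F2) holds. Choose $T_n\to\infty$ with $e^{sT_n}\Delta_s^0\to0$. By (\ref{shift}) and (F2), uniformly in $h^0\in\F_n\setminus D_n$,
$$Q\ge\big\langle e^{s((h\cdot h^0)\wedge T_n)}\big\rangle_s^W\ge e^{v^2-\eta}-o_\P(1).$$
So the second kind error of $\Psi_n^*$ on $\F_n\setminus D_n$ is at most $\Phi(t_{1-\alpha}-v+\eta/v)+o(1)$. Combining $\Psi_n^*$ with a test that detects $D_n$ gives $\beta_\alpha(s')\le\Phi(t_{1-\alpha}-v+\eta/v)$. Let $\eta\downarrow0$ and $s'\downarrow s$. The reverse inequality follows from (a).

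\smallskip\noindent{\bf Necessity in (d).} Suppose that some $(D_n)$ is not detectable at some $s'>s$. Decreasing $T_n$ only enlarges $D_n$, so we may assume that $e^{sT_n}\Delta_s^0\to0$. By (\ref{minimax}) and Proposition \ref{p:extract}, along a subsequence there are priors $\pi_n'$ on $D_n$ that are contiguous beyond $s$. Let $h^0\sim\pi_n'$, and keep $L_s$ and $\av{\cdot}_s$ for the prior $\pi_n$.

The mixtures $\pi_n''=(\pi_n+\pi_n')/2$ are contiguous beyond $s$, and $\P_{\pi_n'}\le2\P_{\pi_n''}$. The posterior of $\pi_n$ is at most $2L_s''/L_s$ times that of $\pi_n''$, and this factor is tight. Proposition \ref{p:tight}(c), applied to $\pi_n''$, thus gives $\av{\one_{\{h\cdot h^0>T_n\}}}_s\to0$ in probability. Using (\ref{shift}) with $F=\one_{\{h\cdot h^0\le T_n\}}$ and then (F2), we get $Q\le e^{v^2-\eta}+o_\P(1)$. Hence
\begin{equation}\label{bad}
\liminf\E_{\pi_n'}(1-\Psi_n^*)\ge\Phi(t_{1-\alpha}-v+\eta/v).
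\end{equation}
Now assume Gaussian type with parameter $v$, and let $\Psi_n$ be $\alpha$-level tests whose maximal error tends to $\Phi(t_{1-\alpha}-v)$. Comparing their level and their power against $\pi_n$ with those of $\Psi_n^*$ gives
$$\E_0\big[|\Psi_n^*-\Psi_n|\,|L_s-c|\big]=\E_0\big[(\Psi_n^*-\Psi_n)(L_s-c)\big]\le o(1).$$
The limit law of $L_s$ has no atom, so $\E_0|\Psi_n^*-\Psi_n|\to0$. By contiguity, (\ref{bad}) then holds for $\Psi_n$, which is a contradiction.
\end{proof}

We add three comments on Theorem \ref{thm:minimax}.
\begin{itemize}
\item Part (d) can be checked without knowing a least favourable prior in advance. It asks that $\pi_n$ be an equilibrium measure for the truncated kernel $e^{sh\cdot h'}$, apart from detectable signals. It is the general form of the inequality in (\ref{weights}).
\item By Proposition \ref{p:extract} and (\ref{cond}), the value (\ref{extremal}) is unchanged if contiguity is weakened to the absence of a consistent test at some later time. For problems of Gaussian type, sharp asymptotics thus reduce to consistent detection and a limit law for one inner product.
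\item Part (b) gives a simple obstruction. Gaussian type fails as soon as the data allow a non-trivial guess of one binary feature of a least favourable signal.
\end{itemize}

\subsection{General results on all-or-nothing asymptotics}

When the overlap is small, the description becomes non-asymptotic.

\begin{thm}\label{thm:window}
{\rm(Non-asymptotic framework)} For every $\kappa\in\,]0,1/2[$ there is a constant $C(\kappa)$ such that the following holds. Let $\pi$ be a prior with $\rho:=\rho(\pi)\in\,]0,1[$ and $V(\pi,1)\le1-\kappa$. Then there is a set $B$ with $\pi(B)\ge\kappa/2$ such that
$$V(\pi^B,s)\le\kappa\qquad\text{whenever}\quad 0<s\le1-\frac{C(\kappa)}{\sqrt{\log(1/\rho)}}.$$
For such $s$, every alternative $\F$ that carries $\pi$ satisfies $\beta_\alpha(\F,s)\ge1-\alpha-\kappa$ for all $\alpha$.
\end{thm}

\begin{proof}
Put $\Lambda=\log(1/\rho)$. Fix an integer $k\ge2$ with $4(1+\kappa/4)^{1-k}\le\kappa/4$, and put $\eta=\kappa/(32k^2)$. Fix $A>0$ with $A/(8k^2)-C_\eta/A\ge1$. These numbers depend only on $\kappa$. Let
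$$T=\Lambda/k^2,\qquad\delta=A/\sqrt\Lambda,\qquad s=1-2\delta.$$
We take $C(\kappa)\ge2A$ so large that the statement is empty unless $\Lambda$ exceeds the constants required below. By monotonicity of $V$, it suffices to treat this value of $s$, assumed positive.

\smallskip\noindent{\bf Control of the total variation.} Let $\pi(B)\ge\kappa/2$, and let $L_s$ and $\av{\cdot}_s$ refer to $\pi'=\pi^B$. Then $\rho(\pi')\le4\rho/\kappa^2$. Let $E$ be the event that $R_{ij}\le T$ for all $i<j\le k$. On $E$, the sum $x=s\sum_{i<j}R_{ij}$ is at most $\Lambda/2$, and so
$$e^x\le1+e^{\Lambda/2}(x_+\wedge1)\le1+\rho^{-1/2}\sum_{i<j}(|R_{ij}|\wedge1).$$
By (\ref{product}), for large $\Lambda$,
$$\E_{\pi'}\big[L_s^{k-1}\av{\one_E}_s\big]=\av{\one_Ee^x}_0\le1+2k^2\kappa^{-2}\sqrt\rho\le2.$$
Put $p=\E_{\pi'}\av{\one_{\{R>T\}}}_s$. Markov's inequality gives
$$\P_{\pi'}\big(L_s>1+\kappa/4,\ \av{\one_E}_s\ge\tfrac12\big)\le\kappa/4,\qquad\P_{\pi'}\big(\av{\one_E}_s<\tfrac12\big)\le k^2p.$$
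Therefore
\begin{equation}\label{tv}
V(\pi',s)=\E_{\pi'}(1-1/L_s)_+\le\kappa/4+\P_{\pi'}(L_s>1+\kappa/4)\le\kappa/2+k^2p.
\end{equation}

\smallskip\noindent{\bf Construction of a test.} Suppose that $V(\pi',s)>\kappa$. Then $p\ge16\eta$ by (\ref{tv}). Proposition \ref{p:overlap} gives a test at time $1-\delta$ of level at most $\exp\{-A\sqrt\Lambda/(8k^2)\}$ and, for large $\Lambda$, of power at least $2\eta$ against $\pi'$. Its power is at least $\eta$ on a set $D\subset B$ with $\pi(D)\ge\eta\kappa/2$. Proposition \ref{p:amplify} turns it into a test at time $1$ with power at least $1-\eta$ on $D$ and level at most
$$\exp\Big\{-\frac{A\sqrt\Lambda}{8k^2}+\frac{C_\eta\sqrt\Lambda}{A}\Big\}\le e^{-\sqrt\Lambda}.$$

\smallskip\noindent{\bf End of the proof.} Start with $B$ equal to the whole space. As long as $\pi(B)\ge\kappa/2$ and $V(\pi^B,s)>\kappa$, replace $B$ by $B\setminus D$. This stops after at most $2/(\eta\kappa)$ steps. Suppose that it stops with $\pi(B)<\kappa/2$. For large $\Lambda$, the maximum of the tests constructed has level at most $2e^{-\sqrt\Lambda}/(\eta\kappa)\le\kappa/4$. Its second kind error against $\pi$ is less than $\kappa/2+\eta$. The sum is less than $\kappa$, contrary to $V(\pi,1)\le1-\kappa$. So the procedure stops at a set $B$ with the required properties.
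\end{proof}

\begin{remark}\label{rem:optimal}
The order $1/\sqrt{\log(1/\rho)}$ cannot be improved, as the classical example of \cite{BB} shows. Let $\pi$ be uniform on $N$ orthogonal vectors of norm $\mu=\sqrt{2\log N}$, so that $\rho=1/N$. Under $\P_0$ we have $L_1=N^{-1}\sum_je^{\mu\xi_j-\mu^2/2}$, and $\max_j\xi_j\le\mu$ with probability tending to one. The sum restricted to $\xi_j\le\mu$ has mean $1/2$ and variance at most $N\Phi(-\mu)\to0$. Hence $L_1\to1/2$ and $V(\pi,1)\to1/2$.

At time $s=1-x/\sqrt{\log N}$, reject when some standardized coordinate exceeds $\mu$. This test has vanishing level, and its power tends to $\Phi(-x/\sqrt2)$ at every signal. For small $x>0$ this exceeds $\kappa$.

The example also explains why irregular points are excluded in Theorem \ref{thm:minimax}. The prior is least favourable and delocalized, yet $\beta_\alpha(1)=(1-\alpha)/2$.
\end{remark}

\begin{thm}\label{thm:aon}
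{\rm(Asymptotic framework)} Let $0<s_c<\infty$. The problem is all-or-nothing if and only if, for every $s\in\,]0,s_c[$, there are priors $\pi_n$ on $\F_n$ such that, along a subsequence,
$$\rho(\pi_n)\to0\qquad\text{and}\qquad\limsup V(\pi_n,s)<1.$$
In that case $\rho(\pi_n)\to0$ for every sequence that is least favourable at some $(s,\alpha)$ with $0<s<s_c$.
\end{thm}

\begin{proof}
Assume the condition. Apply Theorem \ref{thm:window} to the law of $\sqrt s\,h$, with $\kappa$ arbitrarily small. This gives $\beta_\alpha(s')=1-\alpha$ for all $s'<s$, and $s<s_c$ is arbitrary.

Conversely, an all-or-nothing problem is of Gaussian type with parameter $0$ at each $s<s_c$. By Proposition \ref{p:lf}, a least favourable sequence satisfies $V(\pi_n,s)\to0$. It is then Gaussian with parameter $0$ at all $s'\le s$. By Theorem \ref{thm:prior}, every subsequential limit of the tight sequence $R$ satisfies $\E e^{s'R_\infty}=1$ for all $s'\in\,]0,s[$. Hence $R_\infty=0$, and $\rho(\pi_n)\to0$.
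\end{proof}

\subsection{Two illustrative examples}

\subsubsection{Symmetric alternatives}

Let $\F_n$ be the orbit of an arbitrary vector under a compact group $G_n$ acting orthogonally on a finite-dimensional space. Let $\pi_n$ be the uniform prior on $\F_n$, and let $d_n$ be the smallest dimension of a non-trivial representation of $G_n$. Groups with $d_n\to\infty$ are called \emph{quasirandom} \cite{Gow}.

\begin{proposition}\label{p:orbit}
Assume that $s_c>0$.
\begin{enumerate}
\item[\rm(a)] If $d_n\to\infty$, then $R$ converges in law under $\pi_n$ and, for every $\alpha$,
$$\beta_\alpha(s)=\begin{cases}\Phi\big(t_{1-\alpha}-\sqrt{\log\E e^{sR_\infty}}\big),&s<s_c,\\ 0,&s>s_c.\end{cases}$$
\item[\rm(b)] For arbitrary $G_n$ and $s_c<\infty$, the problem is all-or-nothing if and only if $R\to0$ in probability under $\pi_n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Averaging a test over $G_n$ preserves its level and its power against $\pi_n$, and makes the power constant on $\F_n$. So $\pi_n$ is least favourable for all $(s,\alpha)$, and (b) follows from Theorem \ref{thm:aon}.

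Suppose that $(\pi_n)$ is not contiguous at $s$. Along a subsequence, some tests of vanishing level then have power bounded below on all of $\F_n$. Proposition \ref{p:amplify} gives $\beta_\alpha(s')=0$ for all $s'>s$ and all $\alpha$. Hence $(\pi_n)$ is contiguous at every $s<s_c$.

To bound $\omega$ we use the eigenvalue multiplicity argument of \cite{Gow}. The operator on $L^2(\pi_n)$ with kernel $g(h^1\cdot h^2)-\av{g(R)}_0$ is self-adjoint, commutes with $G_n$, annihilates the constants, and has Hilbert--Schmidt norm at most $1$. Each eigenspace of a non-zero eigenvalue is a non-trivial representation, so it has dimension at least $d_n$. Therefore $\omega(\pi_n)\le d_n^{-1/2}$.

Theorem \ref{thm:prior} now gives the formula in (a) for every subsequential limit $R_\infty$. The formula determines the Laplace transform of $R_\infty$ on $]0,s_c[$, so this limit is unique.
\end{proof}

Part (a) covers the rotations of any tensor in dimension $m\to\infty$, with $G_n=SO(m)$. It also covers any weighted graph or hypergraph on at most $m-2$ vertices, planted at an unknown position among $m$ vertices, with $G_n$ the alternating group. The signal may depend on $m$ in any way.

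Two known cases serve as checks. The sphere of radius $m^{1/4}$ in $\R^m$ has $R_\infty=Z$ and $u^2=s^2/2$, which is Ingster's value. The matrices $xx^\top/\sqrt{2m}$ with $\|x\|^2=m$ have $R_\infty=Z^2/2$ and $u^2=-\frac12\log(1-s)$, the value for the spiked Wigner model (see \cite{EKJ}, \cite{NW}).

\subsubsection{Ellipsoids in ill-posed inverse problems}

Let $\F_n$ be given by (\ref{ellipsoid}), where $a$, $b$, $r$ and $\varepsilon$ may all depend on $n$. It is known that, if $\bar u\to u<\infty$ and $\omega_0\to0$, the problem is of Gaussian type at $s=1$ with parameter $u$ (\cite{ISS}, Theorem 4.1; \cite{MS}, Theorem 4.2). We prove the converse.

\begin{proposition}\label{p:ellipsoid}
Let $\bar u\to u\in\,]0,\infty[$. Then $0<\beta_\alpha(1)<1-\alpha$ for every $\alpha$. The problem is of Gaussian type at $s=1$, with some parameter, if and only if $\omega_0\to0$.
\end{proposition}

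\begin{proof}
The sign prior $\bar\pi$ satisfies $\E_0L_1^2=\prod_j\cosh(\bar h_j^2)\le e^{\bar u^2}$. It is thus contiguous at $1$, and Proposition \ref{p:tight} gives $\beta_\alpha(1)>0$.

Assume now Gaussian type with parameter $v$, and let $\omega_0\ge c\ge0$ along a subsequence. Put $\sigma^2=1-c^2$, which is at least $1/2$ by (\ref{weights}). We claim that
\begin{equation}\label{sandwich}
u/\sigma\le v\le u.
\end{equation}
This forces $c=0$, which proves the necessity of $\omega_0\to0$. It also excludes $v=0$. By convexity in $\alpha$, the equality $\beta_\alpha(1)=1-\alpha$ at one $\alpha$ would hold at every $\alpha$, so it is excluded as well.

\smallskip\noindent{\bf Upper bound in (\ref{sandwich}).} For the prior $\bar\pi$ and $x>0$,
$$\E_0(L_1-x)_+=\sup_\alpha\{1-\beta_\alpha(\bar\pi,1)-x\alpha\}\ge\sup_\alpha\{1-\beta_\alpha(\F_n,1)-x\alpha\}.$$
The lower limit of the right-hand side is at least $\E(e^{vZ-v^2/2}-x)_+$. Integrating over $x$ and using Fatou's lemma gives $e^{v^2}\le\liminf\E_0L_1^2\le e^{u^2}$.

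\smallskip\noindent{\bf Lower bound in (\ref{sandwich}).} Relabel the coordinates so that $w_j$ is non-increasing. Let $(\pi_n)$ be finitely supported and least favourable at $(1,\alpha)$. Since $\beta_\alpha(\pi,1)$ is concave in $\pi$, we may average $\pi_n$ over the sign changes of the first $n$ coordinates. Write $X_1=(x_j)_j$. By Theorem \ref{thm:minimax}(b), for each fixed $j$,
$$\int(2\Phi(|h_j|)-1)\,\pi_n(dh)=\E_{\pi_n}[\operatorname{sign}(h_j)\operatorname{sign}(x_j)]\le\Delta_1(\pi_n)\to0.$$
Hence $\sum_{j\le J_n}h_j^2\to0$ in $\pi_n$-probability for some $J_n\to\infty$.

Let $S=\sum_{j>J_n}w_j(x_j^2-1)+\zeta$, where $\zeta$ is an independent centred Gaussian variable chosen so that $S$ has variance $\sigma^2$ under $\P_0$. This is possible because $2\sum_{j>J_n}w_j^2\le1-2c^2$. Since $w_{J_n}\to0$, Lyapunov's theorem gives $S\Rightarrow\mathcal N(0,\sigma^2)$ under $\P_0$. A signal $h$ adds to $S$ the constant $m(h)=\sum_{j>J_n}w_jh_j^2$ and a centred term of variance at most $4w_{J_n}m(h)$. By (\ref{weights}), $m(h)\ge u-o_\P(1)$ under $\pi_n$. The test $\one_{\{S>\sigma t_{1-\alpha}\}}$ therefore has error at most $\Phi(t_{1-\alpha}-u/\sigma)+o(1)$ against $\pi_n$. As $(\pi_n)$ is least favourable, $v\ge u/\sigma$.
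\end{proof}

For severely ill-posed problems with analytic signals, $\omega_0$ stays bounded away from zero (\cite{MS}, Remark 4.1). At radii where $\bar u$ has a finite positive limit, Proposition \ref{p:ellipsoid} shows that the error curve is not Gaussian for any parameter. It also shows that the limits there are neither $0$ nor $1-\alpha$, which corrects the statement made in that remark.

\section{Conclusions}\label{s:conclusion}

The two classical shapes of the minimax error are governed by the overlaps of least favourable priors. Asymptotically independent overlaps correspond to the Gaussian shape, and vanishing overlaps to an all-or-nothing transition. In the second case the description holds at a fixed noise level, with a window of optimal order.

Our results do not locate the detection threshold $s_c$, and they do not describe the limit at irregular points, where other laws occur (Remark \ref{rem:optimal}; see also \cite{Ing97}). They also give no rate of convergence in Theorem \ref{thm:prior} when $R_\infty\ne0$. Finally, when the overlaps remain dependent, we expect the limiting experiment to be determined by the limit law of the whole array $(R_{ij})$, but we have not proved this.

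\begin{thebibliography}{99}\small

\bibitem{APV} P. Abdalla, G. Paouris and R. Vershynin. On the geometry of Gaussian mean shift detection. arXiv:2611.14264, 2026.

\bibitem{ALR} M. Aizenman, J. L. Lebowitz and D. Ruelle. Some rigorous results on the Sherrington--Kirkpatrick spin glass model. \emph{Comm. Math. Phys.}, 112:3--20, 1987.

\bibitem{BL} D. Bakry and M. Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.}, 123:259--281, 1996.

\bibitem{Bar} Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 8:577--606, 2002.

\bibitem{Bor} C. Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30:207--216, 1975.

\bibitem{BB} M. V. Burnashev and I. A. Begmatov. On a problem of signal detection leading to stable distributions. \emph{Theory Probab. Appl.}, 35:556--560, 1990.

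\bibitem{Chen} W.-K. Chen. Phase transition in the spiked random tensor with Rademacher prior. \emph{Ann. Statist.}, 47:2734--2756, 2019.

\bibitem{CHL} H. Choo, Y. Han and J. O. Lee. Universality of the fluctuations of the free energy in generalized Sherrington--Kirkpatrick models and the log likelihood ratio in spiked Wigner models. arXiv:2605.07050, 2026.

\bibitem{CGW} F. R. K. Chung, R. L. Graham and R. M. Wilson. Quasi-random graphs. \emph{Combinatorica}, 9:345--362, 1989.

\bibitem{DJ} M. Ditzhaus and A. Janssen. Detectability of nonparametric signals: higher criticism versus likelihood ratio. arXiv:1709.07264, 2017.

\bibitem{Ehr} A. Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.}, 53:281--301, 1983.

\bibitem{EJ} A. El Alaoui and M. I. Jordan. Detection limits in the high-dimensional spiked rectangular model. arXiv:1802.07309, 2018.

\bibitem{EKJ} A. El Alaoui, F. Krzakala and M. I. Jordan. Fundamental limits of detection in the spiked Wigner model. \emph{Ann. Statist.}, 48:863--885, 2020.

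\bibitem{Erm} M. S. Ermakov. Minimax detection of a signal in a Gaussian white noise. \emph{Theory Probab. Appl.}, 35:667--679, 1991.

\bibitem{Fri} E. Friedgut. Sharp thresholds of graph properties, and the $k$-sat problem (with an appendix by J. Bourgain). \emph{J. Amer. Math. Soc.}, 12:1017--1054, 1999.

\bibitem{Gow} W. T. Gowers. Quasirandom groups. \emph{Combin. Probab. Comput.}, 17:363--387, 2008.

\bibitem{Ing93} Yu. I. Ingster. Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. \emph{Math. Methods Statist.}, 2:85--114, 171--189, 249--268, 1993.

\bibitem{Ing97} Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.}, 6:47--69, 1997.

\bibitem{ISS} Yu. I. Ingster, T. Sapatinas and I. A. Suslina. Minimax signal detection in ill-posed inverse problems. \emph{Ann. Statist.}, 40:1524--1549, 2012.

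\bibitem{IS} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{LLM} B. Laurent, J.-M. Loubes and C. Marteau. Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. \emph{Electron. J. Stat.}, 6:91--122, 2012.

\bibitem{MS} C. Marteau and T. Sapatinas. A unified treatment for non-asymptotic and asymptotic approaches to minimax signal detection. arXiv:1406.5387, 2014.

\bibitem{NW} A. Nagda and A. S. Wein. From weak to strong testing in Gaussian models. arXiv:2609.36050, 2026.

\bibitem{NZ} J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. \emph{Advances in Neural Information Processing Systems}, 33, 2020.

\bibitem{OMH} A. Onatski, M. J. Moreira and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.}, 41:1204--1231, 2013.

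\bibitem{Sha} A. Shamov. On Gaussian multiplicative chaos. \emph{J. Funct. Anal.}, 270:3224--3261, 2016.

\bibitem{Tal} M. Talagrand. \emph{Mean Field Models for Spin Glasses}, Volume I. Springer, 2011.

\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
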